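# Fastest Safe Switching: Minimum Average Dwell Time in the LQR Setting with Unknown Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a switched Linear Quadratic Regulator (LQR) in which an external agent chooses the order of the modes and the controller chooses when each switch takes place. The switches must satisfy the $(\alpha,\beta)$-controllability condition of Chekan, Etesami and Langbort. We ask how quickly a sequence of modes can be traversed under this condition. Let $q$ bound the norms of the closed-loop Gramians, let $d$ be the state dimension, and put $\Lambda=\ln(\beta/d)$. Deterministic dwell times computed from the model must be at least $q\ln(q/\alpha)$ in the worst case. We prove that the minimax average dwell time over all switching rules is

$$T_*+\frac{\pi^2T_*(T_*-1)}{2\Lambda^2}\ln\frac{T_*}{T_*-1}+\mathcal O\Big(\frac{\ln\Lambda}{\Lambda^3}\Big),\qquad\text{where}\quad \frac{T_*^{T_*}}{(T_*-1)^{T_*-1}}=q .$$

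The leading term lies between $q/e$ and $q/e+1$, and neither of the first two terms depends on $\alpha$. The upper bound is attained by a rule that observes only the norm of the state, estimates no model, and is safe on every sample path. The lower bound holds with four modes, even when the dynamics and the whole sequence are known. We also give a version of the rule that learns the pace of each mode online.

## 1 Introduction

Switching among stable linear systems can be unstable, and the classical remedy is to remain in each mode for long enough (Hespanha & Morse, 1999). The usual waiting time is the logarithm of a condition number divided by a decay rate. Formulas of this kind are now also used in learning-based control, where they are estimated from data.

Chekan et al. (2026) recently introduced a switched LQR problem in which the waiting time is a decision variable. The modes are announced one at a time, and the controller picks the instant of each switch. It must keep the expected squared state norm contracting from one switch to the next, up to a noise term. Their benchmark meets this requirement with a dwell time of the classical form, and their algorithm learns that dwell time. The formula is only a sufficient condition. We therefore ask: *what is the smallest average dwell time compatible with safety, and what must the controller know to attain it?*

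As an illustration, consider a production line that processes a queue of jobs, each with its own dynamics. The operator cannot reorder the queue, but can delay a changeover until the process has settled. The throughput of the line is the reciprocal of the average dwell time, and the safety level is the tolerance allowed at a changeover. Our question concerns the trade-off between the two.

We first study two simpler setups. The *timer setup* shows that the logarithm in the classical formula is unavoidable for deterministic dwell times computed from the model. The *noise-free setup* identifies a smaller time $T_*$, which has an interpretation in terms of entropy. We then treat the full problem with a rule that saves the time left over from short epochs and spends it on long ones.

### 1.1 Related Work

Dwell-time theory mostly seeks stability for *every* signal in a class. It includes average and mode-dependent dwell times (Hespanha & Morse, 1999; Zhao et al., 2012), matrix inequalities for the minimum dwell time (Geromel & Colaneri, 2006; Chesi et al., 2012), and converse Lyapunov theorems (Della Rossa & Tanwani, 2024). At the other extreme, Jungers & Mason (2017) let the controller choose the entire signal. In our problem the adversary chooses the order and the controller chooses the timing.

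State-dependent dwell times were studied by De Persis et al. (2003), and random dwell times by Chatterjee & Liberzon (2011) and Xiong et al. (2014). These works give conditions for stability. The closest work is Chekan et al. (2026), whose protocol and safety notion we adopt. Chekan (2026) uses the same notion for best-mode identification. To our knowledge, neither the fastest safe switching rate nor its dependence on the safety level has been determined.

Several of our tools have precedents. Worst-case analysis based only on a bound on the accumulated cost is familiar in predictive control (Grüne, 2009). Proposition 2(i) is a form of the easy half of the variational principle for matrix products (Feng & Käenmäki, 2011). The equation defining $T_*$ is the oscillation threshold for linear difference equations with a shifted argument (Erbe & Zhang, 1989). The sine profile and the form of the $\pi^2/\Lambda^2$ correction come from the analysis of fronts with a cutoff by Brunet & Derrida (1997). Our counter is a token bucket, like the one used to model average dwell-time signals (Goebel et al., 2012), and its adaptive version uses an update similar to that of Gibbs & Candès (2021).

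### 1.2 Contributions

- We design a switching rule that uses only the state norm and is $(\alpha,\beta)$-controllable for every $\alpha$ at once.
- We determine the minimax average dwell time to second order in the safety level. The matching lower bound covers randomized, state-dependent rules with full knowledge of the plant and the sequence.
- We show that mode-dependent dwell times close to $q_i/e$ can be learned without system identification, where $q_i$ is the Gramian norm of mode $i$. The dwell time of Chekan et al. (2026) is at least $q_i\ln(\rho_i\rho_j/\alpha)$ on every plant, where $\rho_i,\rho_j$ are the condition numbers of consecutive Riccati solutions.

### 1.3 Organization and Notations

Section 2 formulates the problem, and Section 3 treats the two simpler setups. Section 4 describes the algorithm, Section 5 states the guarantees, and Section 6 concludes. All proofs are in Appendices A and B.

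**Notations:** $\|\cdot\|$ is the Euclidean or spectral norm, and $z^+=\max\{z,0\}$. The extreme eigenvalues of a symmetric matrix are $\underline\lambda$ and $\overline\lambda$. The imaginary unit is $\mathrm i$. Unless stated otherwise, constants in $\mathcal O$, $\lesssim$ and $\asymp$ depend only on $q$ and $\alpha$.

## 2 Problem Formulation

Let $\mathcal M$ be a finite set of modes. Mode $i$ has dynamics $(A_i,B_i)$, cost matrices $Q_i,R_i\succ0$, and a stabilizing gain $K_i$, such as the one given by the discrete algebraic Riccati equation (DARE). Write $M_i=A_i+B_iK_i$. The state $x_t\in\mathbb R^d$ starts at $x_0=0$ and evolves as

$$x_{t+1}=M_{i_k}x_t+\omega_{t+1},\qquad t_k\le t<t_{k+1}. \tag{1}$$

**Assumption 1.** The noise is adapted to a filtration $(\mathcal F_t)$, with $\mathbb E[\omega_{t+1}\mid\mathcal F_t]=0$ and $\mathbb E[\omega_{t+1}\omega_{t+1}^\top\mid\mathcal F_t]=\sigma^2I$ for some $\sigma>0$.

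A *switching rule* selects almost surely finite stopping times $0=t_0<t_1<\cdots$. Epoch $k$ has dwell time $\tau_k=t_{k+1}-t_k$. The mode $i_k$ is chosen externally, possibly in response to the past, and is $\mathcal F_{t_k}$-measurable.

**Definition 1** (Chekan et al., 2026). For $0<\alpha<1$ and $\beta>0$, a rule is *$(\alpha,\beta)$-controllable*, or *safe*, if for all $k$

$$\mathbb E\big[\|x_{t_{k+1}}\|^2\mid\mathcal F_{t_k}\big]\le\alpha\|x_{t_k}\|^2+\beta\sigma^2 . \tag{2}$$

We condition on $\mathcal F_{t_k}$, as their guarantees do. Our main lower bound uses only the consequence $\mathbb E\|x_{t_k}\|^2\le\beta\sigma^2/(1-\alpha)$.

We measure the difficulty of a mode by its Gramian:

$$G_i=\sum_{t\ge1}(M_i^t)^\top M_i^t,\qquad q_i=\|G_i\| .$$

**Assumption 2.** A number $q>1$ with $q_i\le q$ for all $i\in\mathcal M$ is known.

To relate $q_i$ to LQR quantities, put $H_i=Q_i+K_i^\top R_iK_i$ and let $P_i$ solve $P_i=H_i+M_i^\top P_iM_i$. Then $P_i\succeq\underline\lambda(H_i)(I+G_i)$, so

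$$q_i+1\le 1/\eta_i,\qquad \eta_i:=\underline\lambda(H_i)/\overline\lambda(P_i). \tag{3}$$

In particular, $q_i<\|P_i\|$ when $Q_i\succeq I$.

An *instance* consists of a dimension, a family of modes, a noise process and a mode order that satisfy Assumptions 1 and 2. One noise vector has mean energy $d\sigma^2$, so we measure the safety level by $\Lambda=\ln(\beta/d)$.

**Definition 2.** The *minimum average dwell time* is

$$\mathsf T(q,\alpha,\Lambda)=\sup_{\text{instances}}\ \inf_{\text{rules}}\ \limsup_{n\to\infty}\frac{\mathbb E[t_n]}{n}.$$

The infimum is over all $(\alpha,de^\Lambda)$-controllable rules, which may depend on the instance.

**Remark 1.** Every Schur stable matrix $M$ is a DARE closed loop: take $A=M$, $B=0$ and $Q=R=I$. Then (3) is an equality and the input has no effect. Our lower bounds therefore remain valid if the controller may also redesign the feedback.

## 3 Timer and Noise-Free Setups

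### 3.1 Timer Setup

A *timer* is a rule whose dwell times are a deterministic function of the plant and the mode sequence. For a switch from $i$ to $j$, the benchmark of Chekan et al. (2026) uses the timer

$$\tau^*_{ij}=\max\Big\{1,\frac{\ln(\rho_i\rho_j/\alpha)}{-\ln(1-\eta_i)}\Big\}\ \ge\ q_i\ln\frac{\rho_i\rho_j}{\alpha},\qquad \rho_i=\frac{\overline\lambda(P_i)}{\underline\lambda(P_i)}. \tag{4}$$

The inequality follows from (3) and $-\ln(1-\eta)\le\eta/(1-\eta)$. No other timer can avoid a logarithmic factor in the worst case.

**Proposition 1.** *Let*

$$\tau_{\rm tim}=\Big\lceil1+\frac{\ln(q/\alpha)}{\ln(1+1/q)}\Big\rceil\ \ge\ q\ln\frac q\alpha .$$

*If $\beta\ge(q+1)d$, the constant dwell time $\tau_{\rm tim}$ is safe on every instance. Conversely, there is an instance on which, for every $\beta$, every safe timer has $\tau_k\ge\tau_{\rm tim}$ for all $k\ge1$.*

### 3.2 Noise-Free Setup

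Define $T_*>1$ and $a_*>0$ by

$$T_*\ln T_*-(T_*-1)\ln(T_*-1)=\ln q,\qquad a_*=\ln\frac{T_*}{T_*-1}. \tag{5}$$

The left side of the first equation is the entropy of the geometric law on $\{1,2,\dots\}$ with mean $T_*$. The inequalities $(1+1/y)^y<e<(1+1/y)^{y+1}$, applied with $y=T_*-1$, give

$$q/e<T_*<q/e+1 .$$

**Proposition 2.** *Consider (1) with no noise and with $x_0\neq0$.*

*(i) Let each $\tau_k$ be drawn from a law $f$ of finite entropy $h(f)$, independently of $i_0,\dots,i_k$ and of the earlier dwell times. Then, almost surely,*

$$\limsup_{n\to\infty}\tfrac1n\ln\|x_{t_n}\|^2\le\ln q-h(f).$$

*In particular, geometric dwell times with any mean above $T_*$ are stabilizing.*

*(ii) There are two alternating modes in $\mathbb R^2$ with $q_1=q_2=q$, and an initial state, such that $\|x_{t_n}\|^2=e^{a_*(nT_*-t_n)}$ for all choices of dwell times.*

For $q=100$ and $\alpha=1/2$, we have $\tau_{\rm tim}=534$ and $T_*\approx37.3$. Proposition 2 does not settle our problem, however. Almost sure stability does not imply (2). Moreover, when noise is present, a rule might beat the bound in part (ii) by waiting for favorable disturbances.

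## 4 Algorithm Design

The *Dwell-Time Banking (DTB)* algorithm keeps a balance $s\in[0,S]$, measured in time steps. Each epoch adds a credit to the balance, and each time step removes one unit. The switch is made as soon as the squared state norm is at most a threshold $\psi$ that increases with the balance.

The function $\psi:[0,S]\to(0,\infty)$ is nondecreasing, with $\psi(S)=\beta\sigma^2$. We extend it to $\mathbb R$ by $\psi(s)=\psi(0)$ for $s<0$ and $\psi(s)=\psi(S)$ for $s>S$.

> **Algorithm 1: Dwell-Time Banking (DTB)**
>
> Set $s_0=S$. For $k=0,1,\dots$:
>
> 1. Choose a credit $T_k\ge1$.
> 2. Remain in mode $i_k$ for $\tau_k=\min\{t\ge1:\ \|x_{t_k+t}\|^2\le\psi(s_k+T_k-t)\}$ steps.
> 3. Set $s_{k+1}=\min\{S,(s_k+T_k-\tau_k)^+\}$ and record the overdraft $o_k=(\tau_k-s_k-T_k)^+$.

The algorithm never uses the identity of the next mode. Since $s_{k+1}\le s_k+T_k-\tau_k+o_k$, every sample path satisfies

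$$\|x_{t_k}\|^2\le\psi(s_k)\le\beta\sigma^2,\qquad t_n\le S+\sum_{k<n}(T_k+o_k). \tag{6}$$

It remains to keep the overdraft small. Without noise, the total energy available to an epoch in mode $i$ is at most $q_i\psi(s_k)$. If the thresholds met before the balance runs out sum to more than this, the state cannot stay above all of them. The following definition adds a margin for the noise.

**Definition 3.** Let $0<\delta\le1$. A credit $T$ is *$\delta$-adequate* for mode $i$ if

$$\sum_{t=1}^{\lfloor s+T\rfloor}\psi(s+T-t)\ \ge\ (1+\delta)^2q_i\,\psi(s)\qquad\text{for all }s\in[0,S]. \tag{7}$$

## 5 Theoretical Guarantees

### 5.1 $(\alpha,\beta)$-Controllability and Overdraft Bounds

From now on, $p=q+1$ and $\bar\tau=2p(\Lambda+2)$.

**Lemma 3.** *Let $0<\delta\le1$, and suppose that $\theta:=4pd\sigma^2/(\delta^2\psi(0))\le1$. Then Algorithm 1 is $(\alpha,\beta)$-controllable for every $\alpha$, and $\mathbb E[\tau_k^2\mid\mathcal F_{t_k}]\le\bar\tau^2$. Whenever $T_k$ is $\delta$-adequate for mode $i_k$,*

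$$\mathbb E[o_k\mid\mathcal F_{t_k}]\le\theta\bar\tau .$$

### 5.2 Minimum Average Dwell Time

Put $C_*=\tfrac12\pi^2a_*T_*(T_*-1)$. The next theorem is our main result.

**Theorem 4 (Minimum average dwell time).** *Fix $q>1$ and $\alpha\in(0,1)$, and let $\Lambda$ be sufficiently large.*

*(i) There are a threshold function and a constant credit, depending only on $q$, $\Lambda$ and $d\sigma^2$, for which Algorithm 1 is safe on every instance and, for all $n$,*

$$\mathbb E[t_n]\le n\Big(T_*+\frac{C_*}{\Lambda^2}+\mathcal O\Big(\frac{\ln\Lambda}{\Lambda^3}\Big)\Big)+\mathcal O(\Lambda).$$

*(ii) There is an instance with Gaussian noise, four modes visited cyclically, and dimension $d=\mathcal O(\Lambda^9)$, on which every $(\alpha,de^\Lambda)$-controllable rule satisfies*

$$\liminf_{n\to\infty}\frac{\mathbb E[t_n]}n\ge T_*+\frac{C_*}{\Lambda^2}-\mathcal O\Big(\frac{\ln\Lambda}{\Lambda^3}\Big).$$

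*Consequently, $\mathsf T(q,\alpha,\Lambda)=T_*+C_*/\Lambda^2+\mathcal O(\ln\Lambda/\Lambda^3)$.*

To this order, the worst-case rate is not improved by knowing the dynamics, knowing the sequence, or asking for safety only in expectation. The theorem also gives the price of speed. An average dwell time of $T_*+\varepsilon$ requires, and is attainable with,

$$\beta/d=\exp\big((1+o(1))\sqrt{C_*/\varepsilon}\big)\qquad(\varepsilon\to0).$$

Both parts rest on the equation $\sum_{t\ge1}\phi(s+T-t)=q\phi(s)$, which is (7) with equality and without truncation or margin. For $T$ slightly above $T_*$, it has a solution $\phi(s)=e^{as}\sin(bs)$. In part (i), one positive arch of $\phi$ is the threshold function. In part (ii), the same arch defines a plant that turns time saved by the controller into state energy.

### 5.3 Learning Mode-Dependent Dwell Times

Theorem 4 charges every mode the same credit. We now let the algorithm adapt to the unknown values $q_i$. For an integer $m\ge1$, set

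$$S=(m+7)q,\qquad \psi(s)=\beta\sigma^2\Big(\frac{1+s/q}{m+8}\Big)^m,\qquad \varepsilon=\frac qm,\qquad\gamma=\frac{\varepsilon^2}{\bar\tau^2}. \tag{8}$$

Each mode has its own credit $\hat T_i$, initially equal to $1$. Epoch $k$ uses $T_k=\hat T_{i_k}$ and ends with the update

$$\hat T_{i_k}\leftarrow\max\{1,\ \hat T_{i_k}+\gamma(o_k-\varepsilon)\}. \tag{9}$$

**Theorem 5 (Mode-dependent guarantee).** *Suppose that $\Lambda\ge0$ and $e^\Lambda\ge64\,q\,m^3(m+8)^m(\Lambda+2)$. Then Algorithm 1 with (8) and (9) is safe on every instance and, for all $n$,*

$$\mathbb E[t_n]\le\mathbb E\sum_{k<n}\Big(1+\frac{q_{i_k}}e+\frac{7q}m\Big)+80\,|\mathcal M|\,m^2q(\Lambda+2)^2 .$$

Up to the slack $1+7q/m$, the factor $\ln(\rho_i\rho_j/\alpha)$ in (4) is thus replaced by $1/e$. The last term does not grow with $n$. We have not optimized the numerical constants.

**Corollary 6.** *For all $q>1$, $\alpha$ and $\Lambda$, we have $\mathsf T(q,\alpha,\Lambda)>T_*>q/e$. If $\beta\ge dq^{1+c}$ for a fixed $c>0$, then as $q\to\infty$,*

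$$\mathsf T(q,\alpha,\Lambda)=\frac qe\Big(1+\mathcal O\Big(\frac{\ln\ln q}{\ln q}\Big)\Big),$$

*with a constant that depends only on $c$.*

**Remark 2.** The algorithm of Chekan et al. (2026) guarantees the safety level $\bar\kappa_*^6$, where their constant satisfies $\bar\kappa_*^2\ge\operatorname{tr}(I+G_i)\ge\max\{d,q_i\}$ for the DARE gains. This level is at least $d\max_iq_i^2$, so it lies in the range of Corollary 6 with $q=\max_iq_i$.

**Remark 3.** Lemma 3 treats one epoch at a time. The upper bounds therefore still hold if a learning algorithm changes the gains between epochs, provided that every gain used in mode $i$ has Gramian norm at most $q_i$.

## 6 Conclusion

We determined how fast a controller that chooses the switching times can safely follow an externally chosen mode order. Timers need about $q\ln(q/\alpha)$ steps per switch. A model-free rule needs about $q/e$, and no rule does better in the worst case. The excess over the limit $T_*$ decays as the inverse square of the logarithm of the safety level, with an explicit constant.

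Our results concern time. The fastest rule lets the state approach the safety level, and we do not claim that it also minimizes the quadratic cost. The trade-off between time and cost remains open, as does the exact rate in a fixed dimension.

## A Preliminaries and Supplementary Results

Let $M$ have Gramian $G$ with $\|G\|\le q$, and put $V(y)=y^\top(I+G)y$. Since $G=M^\top(I+G)M$,

$$\|y\|^2\le V(y)\le p\|y\|^2,\qquad V(My)=V(y)-\|y\|^2\le q\|y\|^2. \tag{10}$$

If the system stays in this mode from time $t_k$ on, its state $t$ steps later is $M^tx_{t_k}+\xi_t$, where $\xi_t$ is the accumulated noise. By Assumption 1, $\xi_t$ has conditional mean zero and

$$\mathbb E[\|\xi_t\|^2\mid\mathcal F_{t_k}]\le\sigma^2\operatorname{tr}(I+G)\le pd\sigma^2. \tag{11}$$

**Lemma 7.** *For all sufficiently small $b>0$ and all $q'\in[q,(1+b^3)^2q]$, there are real numbers*

$$a=a_*+\mathcal O(b^2),\qquad T=T_*+\frac{T_*(T_*-1)}{2a_*}b^2+\mathcal O(b^3) \tag{12}$$

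*such that $\phi(s)=e^{as}\sin(bs)$ has the following property. Whenever $s+T\ge c$,*

$$\sum_{t\ge1:\ s+T-t\ge c}\phi(s+T-t)=q'\phi(s)-q'\phi(c+r-T), \tag{13}$$

*where $r\in[0,1)$ is the fractional part of $s+T-c$.*

*Proof.* The function $g(\zeta)=\ln(e^\zeta-1)$ is analytic near $a_*$. By (5),

$$g'(a_*)=T_*,\qquad g''(a_*)=-T_*(T_*-1),\qquad a_*T_*-g(a_*)=\ln q .$$

We solve

$$\zeta T-g(\zeta)=\ln q',\qquad \zeta=a+\mathrm ib. \tag{14}$$

The imaginary part of (14) says that $T=\operatorname{Im}g(a+\mathrm ib)/b$. This expression is real analytic in $(a,b)$, is even in $b$, and equals $g'(a)$ at $b=0$. Substituting it turns the real part into an equation $F(a,b)=\ln q'$, where $F$ is analytic and even in $b$, and $F(a,0)=ag'(a)-g(a)$.

We have $F(a_*,0)=\ln q$ and $\partial_aF(a_*,0)=a_*g''(a_*)\ne0$. Since $\ln q'=\ln q+\mathcal O(b^3)$, the implicit function theorem gives a solution with $a=a_*+\mathcal O(b^2)$. Taylor expansion at $a_*$ then yields

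$$\zeta T_*-g(\zeta)=\ln q-\tfrac12T_*(T_*-1)b^2+\mathcal O(b^3).$$

Subtracting this from (14) and dividing by $\zeta=a_*+\mathcal O(b)$ proves (12).

By (14), $\sum_{t\ge1}e^{\zeta(s+T-t)}=q'e^{\zeta s}$. Taking imaginary parts gives $\sum_{t\ge1}\phi(s+T-t)=q'\phi(s)$ for every real $s$. Let $J=\lfloor s+T-c\rfloor$. The same identity at $s-J$ shows that the terms with $t>J$ sum to $q'\phi(s-J)=q'\phi(c+r-T)$. This proves (13). ∎

## B Omitted Proofs

### B.1 Proofs of Section 3

**Proof of Proposition 1.** Put $\lambda=q/p$, so that $\tau_{\rm tim}$ is the least integer $t$ with $q\lambda^{t-1}\le\alpha$. By (10),

$$\|M^tx\|^2\le V(M^tx)\le\lambda^{t-1}V(Mx)\le q\lambda^{t-1}\|x\|^2 .$$

Together with (11), this proves the first claim.

For the converse, take Gaussian noise and two alternating modes with the same matrix $M$. On an orthonormal basis $\mathbf e_0,\dots,\mathbf e_{\tau_{\rm tim}}$, define

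$$M\mathbf e_0=0,\qquad M\mathbf e_1=\sqrt q\,\mathbf e_0,\qquad M\mathbf e_j=\sqrt\lambda\,\mathbf e_{j-1}\quad(j\ge2).$$

The Gramian is diagonal, and its entry for $j\ge1$ is $\sum_{t=1}^{j-1}\lambda^t+q\lambda^{j-1}=q$. Also, $\|M^t\mathbf e_t\|^2=q\lambda^{t-1}>\alpha$ for $1\le t<\tau_{\rm tim}$.

Under a timer, $x_{t_k}$ has full support for $k\ge1$. Hence (2) forces $\|M^{\tau_k}x\|^2\le\alpha\|x\|^2+\beta\sigma^2$ for all $x$. Scaling $x$ gives $\|M^{\tau_k}\|^2\le\alpha$, so $\tau_k\ge\tau_{\rm tim}$. ∎

**Proof of Proposition 2.** (i) Let $Y_n=\|x_{t_n}\|^2/\prod_{k<n}(qf(\tau_k))$. For $\tau\sim f$ and every $x$ and $i$,

$$\mathbb E\,\frac{\|M_i^\tau x\|^2}{qf(\tau)}\le\frac1q\sum_{t\ge1}\|M_i^tx\|^2\le\|x\|^2 .$$

Thus $Y_n$ is a nonnegative supermartingale and is almost surely bounded. The claim follows because $\frac1n\sum_{k<n}\ln f(\tau_k)\to-h(f)$ almost surely.

(ii) Take unit vectors $w_1,w_2$ with $w_1^\top w_2=e^{-a_*T_*/2}$, and set $M_i=e^{a_*(T_*-1)/2}w_iw_{3-i}^\top$. Then $M_i^t=e^{a_*(T_*-t)/2}w_iw_{3-i}^\top$ for $t\ge1$. Hence $q_i=e^{a_*T_*}/(e^{a_*}-1)=q$. Starting from $x_0=w_2$ in mode $1$ gives the stated formula. ∎

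### B.2 Overdraft Bound

**Proof of Lemma 3.** Condition on $\mathcal F_{t_k}$ and drop the index $k$. Let $x=x_{t_k}$, and let $y_t=M^tx+\xi_t$ be the state if no switch is made. The hypothesis gives $4pd\sigma^2\le\psi(0)\le\beta\sigma^2$. In particular, $\Lambda>0$.

*Tail of the dwell time.* By (10),

$$\mathbb E[V(y_{t+1})\mid\mathcal F_{t_k+t}]\le V(y_t)-\|y_t\|^2+pd\sigma^2 .$$

For $t\ge1$, on the event $\{\tau>t\}$ we have $\|y_t\|^2>\psi(0)$, so the right side is at most $(1-\frac1{2p})V(y_t)$. Moreover, $\mathbb EV(y_1)\le q\beta\sigma^2+pd\sigma^2\le p\beta\sigma^2$. Iterating and applying Markov's inequality gives

$$\mathbb P(\tau>t)\le\frac{p\beta\sigma^2}{\psi(0)}e^{-(t-1)/(2p)}\le\theta e^{\Lambda-t/(2p)} . \tag{15}$$

This also holds for $t=0$, where the middle term is at least $1$. Hence $\tau$ is almost surely finite, and safety follows from (6).

By (15), $\tau$ is stochastically dominated by $1+2p(\Lambda+E)$, where $E$ is a standard exponential variable. Therefore $(\mathbb E\tau^2)^{1/2}\le1+2p\Lambda+2\sqrt2\,p\le\bar\tau$.

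*Overdraft.* Suppose that $T$ is $\delta$-adequate. By (6), $\sum_{t\ge1}\|M^tx\|^2\le q_i\psi(s)$. Comparing with (7), we find an $\mathcal F_{t_k}$-measurable integer $t^\circ\in[1,s+T]$ such that

$$\|M^{t^\circ}x\|\le(1+\delta)^{-1}\sqrt{\psi(s+T-t^\circ)} .$$

If $o>0$, then $\tau>t^\circ$, which requires $\|\xi_{t^\circ}\|>\frac\delta2\sqrt{\psi(0)}$. By (11), this has probability at most $\theta$. Since $o\le\tau\mathbf 1\{o>0\}$, (15) gives

$$\mathbb E\,o\le\theta\sum_{t\ge0}\min\{1,e^{\Lambda-t/(2p)}\}\le\theta(1+2p\Lambda+2p)\le\theta\bar\tau .\qquad∎$$

### B.3 Upper Bound

**Proof of Theorem 4(i).** Apply Lemma 7 with

$$b=\frac{\pi a_*}{\Lambda-10\ln\Lambda},\qquad\delta=b^3,\qquad q'=(1+\delta)^2q .$$

By (12), $T=T_*+C_*/\Lambda^2+\mathcal O(\ln\Lambda/\Lambda^3)$. We use the constant credit $T$.

Let $\hat s=(\pi-\arctan(b/a))/b$. The function $\phi$ increases on $[0,\hat s]$, and $\hat s$ maximizes it on $[0,2\pi/b]$. Define

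$$S=\hat s-T+1,\qquad\psi(s)=\beta\sigma^2\,\frac{\phi(s+T-1)}{\phi(\hat s)}\quad(0\le s\le S).$$

On $[S,S+T]$, the constant extension of $\psi$ is at least the value of this formula. To check (7), it therefore suffices to show that

$$\sum_{t=1}^{\lfloor s+T\rfloor}\phi\big((s+T-1)+T-t\big)\ge q'\phi(s+T-1).$$

This follows from (13) at the point $s+T-1$ with $c=T-1$, because $\phi(r-1)\le0$. Hence $T$ is $\delta$-adequate for every mode.

Next, $\phi(T-1)\gtrsim b$ and $\phi(\hat s)\le e^{\pi a/b}\,b/a$. Also, $\pi a/b=\Lambda-10\ln\Lambda+\mathcal O(b)$. It follows that $\psi(0)\gtrsim d\sigma^2\Lambda^{10}$. Since $\delta\asymp\Lambda^{-3}$, we get $\theta\lesssim\Lambda^{-4}$ and $\theta\bar\tau\lesssim\Lambda^{-3}$. Lemma 3 and (6) now give safety and $\mathbb E[t_n]\le S+n(T+\theta\bar\tau)$, with $S\le\pi/b=\mathcal O(\Lambda)$. ∎

### B.4 Lower Bound

**Proof of Theorem 4(ii).** Apply Lemma 7 with $q'=q$ and $b=\pi a_*/(\Lambda+17\ln\Lambda)$. Again $T=T_*+C_*/\Lambda^2+\mathcal O(\ln\Lambda/\Lambda^3)$. Put

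$$\delta=b^3,\qquad L=\pi/b,\qquad N=\lceil(L+T)/\delta\rceil,\qquad\Gamma=e^{a(L-6T)} .$$

We will show that any $N$ consecutive epochs of a safe rule have expected total length above $N(T-2\delta)$. This implies the claim.

*Step 1: the plant.* Define the finite set of levels

$$\mathcal L=\{jT-t:\ j\in\{1,\dots,N+1\},\ t\in\mathbb Z\}\cap[T,\,L-3T].$$

It has at most $(N+1)L$ elements, and $\phi>0$ on it. Set $c_s=\sqrt{\phi(s)/\phi(s+T)}$ if both $s$ and $s+T$ lie in $\mathcal L$, and $c_s=0$ otherwise.

In the first case, $z:=L-s-T\ge3T$. Since $a_*T_*>1$, we have $aT\ge1$ for small $b$. As $\sin y/y$ decreases on $(0,\pi)$,

$$c_s^2=e^{-aT}\,\frac{\sin(b(z+T))}{\sin(bz)}\le\frac1e\cdot\frac{z+T}z\le\frac4{3e}<\frac12 .$$

Take orthonormal vectors $\mathbf e_{i,s},\mathbf e'_{i,s}$ indexed by $(i,s)\in\mathbb Z_4\times\mathcal L$. Define the unit vectors

$$w_{i,s}=\tfrac1{\sqrt2}\Big(\mathbf e_{i,s}+c_{s-T}\,\mathbf e_{i-1,s-T}+c_s\,\mathbf e_{i+1,s+T}+\sqrt{1-c_{s-T}^2-c_s^2}\;\mathbf e'_{i,s}\Big),$$

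omitting terms with a zero coefficient. The indices $i-1,i,i+1,i+2$ are distinct in $\mathbb Z_4$, so

$$w_{i,s}^\top w_{i,s'}=\mathbf 1\{s'=s\},\qquad w_{i,s}^\top w_{i+1,s'}=c_s\mathbf 1\{s'=s+T\}. \tag{16}$$

Let $v_{i,s}=\sqrt{\phi(s)}\,w_{i,s}$ for $s\in\mathcal L$, and $v_{i,s}=0$ for $s\notin\mathcal L$. Define

$$M_i=\sum_{s\in\mathcal L}\frac{v_{i,s+T-1}\,v_{i-1,s}^\top}{\phi(s)} .$$

By (16), for $s\in\mathcal L$,

$$M_iv_{i-1,s}=v_{i,s+T-1},\qquad M_iv_{i,s}=\mathbf 1\{s-T\in\mathcal L\}\,v_{i,s-1}. \tag{17}$$

Thus a switch raises the level by $T$, and a time step lowers it by one.

Let $D=\lceil NT+\log_2(2T/\delta)\rceil$. Mode $i$ of our instance is the direct sum of $D$ copies of $M_i$, so $d=8|\mathcal L|D$. The order is $i_k=k\bmod4$. The noise $\omega_{t+1}$ has law $\mathcal N(0,\sigma^2I)$ and is independent of $\mathcal F_t$.

*Step 2: the Gramian bound.* By (17), for $t\ge1$,

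$$M_i^tx=\sum_{s\in\mathcal L}\chi_{s,t}\,\frac{w_{i-1,s}^\top x}{\sqrt{\phi(s)}}\;v_{i,s+T-t}\qquad\text{with }\chi_{s,t}\in\{0,1\}.$$

The summands are orthogonal by (16). Since $\phi\ge0$ on $[0,L]$,

$$\sum_{t\ge1}\|M_i^tx\|^2\le\sum_{s\in\mathcal L}\frac{(w_{i-1,s}^\top x)^2}{\phi(s)}\sum_{t\ge1:\ s+T-t\ge T}\phi(s+T-t).$$

By (13) with $c=T$, the inner sum equals $q\phi(s)-q\phi(r)\le q\phi(s)$. Bessel's inequality then gives $q_i\le q$. Direct sums preserve this bound.

*Step 3: fast schedules amplify.* Fix a window of $N$ consecutive epochs and number them $1,\dots,N$. Call a deterministic schedule $(\tau_1,\dots,\tau_N)$ *fast* if $\sum_j\tau_j\le N(T-\delta)$. We claim that every fast schedule has indices $1\le j_1<j_2\le N$ with the following property: the product $\Pi$ of the matrices $M_i$ applied during epochs $j_1+1,\dots,j_2$ satisfies $\|\Pi\|^2\ge\Gamma$.

Let $y_j=\sum_{l\le j}(T-\tau_l)$, and let $j_1$ minimize $y_j$ over $1\le j\le N$. For $j\ge j_1$, put $\ell_j=2T+y_j-y_{j_1}\ge2T$. Since $y_{j_1}\le y_1\le T$ and $y_N\ge N\delta\ge L+T$, we have $\ell_N>L$. Let $j_2$ be the first index after $j_1$ with $\ell_{j_2}>L-4T$.

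For $j_1\le j<j_2$ and $1\le t\le\tau_{j+1}$, the number $\ell_j+T-t$ lies in $[2T,L-3T]$. It differs by an integer from $(j-j_1+3)T$, and $j-j_1+3\le N+1$. Hence both $\ell_j+T-t$ and $\ell_j-t$ belong to $\mathcal L$. By (17), $\Pi$ maps $v_{i,2T}$ to $v_{i',\ell_{j_2}}$, where $i$ and $i'$ are the modes of epochs $j_1$ and $j_2$.

Finally, $\ell_{j_2}\in(L-4T,L-3T]$, so $\sin(b\ell_{j_2})\ge\sin(2bT)$ for small $b$. Therefore

$$\|\Pi\|^2\ge\frac{\phi(\ell_{j_2})}{\phi(2T)}\ge\Gamma .$$

*Step 4: the noise excites all fast schedules at once.* Condition on the past at the start of the window. The subsequent noise vectors are independent Gaussians. Fix a fast schedule, and let $X$ be the state that it would produce at the end of epoch $j_2$.

Then $X=(\Pi\oplus\cdots\oplus\Pi)\,\omega+X'$, where $\omega$ is the last noise vector of epoch $j_1$ and $X'$ is independent of $\omega$. Project each of the $D$ blocks of $X$ onto a top left singular vector of $\Pi$. Given $X'$, these projections are independent Gaussians with variance at least $\sigma^2\Gamma$. Each has absolute value at most $\sigma\sqrt\Gamma/2$ with probability at most $1/\sqrt{2\pi}<1/2$. Hence

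$$\mathbb P\big(\|X\|^2\le\sigma^2\Gamma/4\big)\le2^{-D}.$$

A schedule is determined by its set of partial sums, so there are at most $2^{NT}$ fast schedules. By the choice of $D$, outside an event of probability at most $\delta/(2T)$, *every* fast schedule has a switching instant at which the squared state norm exceeds $\sigma^2\Gamma/4$.

*Step 5: conclusion.* Suppose that a safe rule gives the window an expected length of at most $N(T-2\delta)$. By Markov's inequality, the realized schedule is fast with probability at least

$$1-\frac{T-2\delta}{T-\delta}\ge\frac\delta T .$$

By Step 4, with probability at least $\delta/(2T)$, one of the $N$ switches of the window occurs at a squared norm above $\sigma^2\Gamma/4$. Safety bounds the expected squared norm at each switch by $\beta\sigma^2/(1-\alpha)$. Thus

$$\frac{\delta\,\Gamma}{8T}\le\frac{N\,d\,e^\Lambda}{1-\alpha}. \tag{18}$$

Our parameters satisfy

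$$\delta\asymp\Lambda^{-3},\qquad N\asymp D\asymp\Lambda^4,\qquad d\lesssim\Lambda^9,\qquad\Gamma\asymp\Lambda^{17}e^\Lambda .$$

The left side of (18) is therefore of order $\Lambda^{14}e^\Lambda$, while the right side is $\mathcal O(\Lambda^{13}e^\Lambda)$. This is a contradiction for large $\Lambda$. Summing over disjoint windows gives $\liminf_n\mathbb E[t_n]/n\ge T-2\delta$. ∎

### B.5 Mode-Dependent Dwell Times

**Proof of Theorem 5.** Take $\delta=1/m$. The hypothesis gives $\psi(0)\ge64\,q\,d\sigma^2m^3(\Lambda+2)$. Since $p\le2q$, we obtain $\theta\le1$ and $\theta\bar\tau\le\varepsilon/2$. Safety follows from Lemma 3.

*Adequate credits.* We show that every $T\ge T_i^\circ:=1+q_i/e+3\varepsilon$ is $\delta$-adequate for mode $i$. Since $\psi$ is nondecreasing, the left side of (7) is at least $\int_0^{z}\psi$, where $z=s+T_i^\circ-1$. We use twice that $(1+1/m)^3\le1+7/m$.

If $z>S$, then

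$$\int_0^z\psi\ge\psi(0)\,\frac{q\big((m+8)^{m+1}-1\big)}{m+1}\ge\frac{m+7}{m+1}\,q\,\psi(S)\ge(1+\delta)^2q_i\psi(s).$$

If $z\le S$, put $y=1+s/q\ge1$ and $\mu=(T_i^\circ-1)/q$. The AM–GM inequality gives $(y+\mu)^{m+1}\ge(m+1)^{m+1}m^{-m}\mu y^m$. Using $(1+1/m)^{m+1}\ge e$ and $3e\ge8$, we get

$$\int_0^z\psi=\psi(0)\,\frac{q\big((y+\mu)^{m+1}-1\big)}{m+1}\ge\frac{e(T_i^\circ-1)-q/m}{1+1/m}\,\psi(s)\ge\frac{q_i+7q/m}{1+1/m}\,\psi(s).$$

The last expression is at least $(1+\delta)^2q_i\psi(s)$, which proves (7).

*Size of the credits.* Let $Z_i(k)=(\hat T_i-T_i^\circ)^+$ at the start of epoch $k$, so $Z_i(0)=0$. For $i=i_k$, the update (9) gives $Z_i(k+1)\le\big(Z_i(k)+\gamma(o_k-\varepsilon)\big)^+$. The other $Z_i$ do not change.

If $Z_{i_k}(k)>0$, the credit is adequate, so $\mathbb E[o_k\mid\mathcal F_{t_k}]\le\varepsilon/2$ by Lemma 3. In all cases, $\mathbb E[(o_k-\varepsilon)^2\mid\mathcal F_{t_k}]\le\bar\tau^2+\varepsilon^2\le2\bar\tau^2$. Hence

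$$\mathbb E[Z_{i_k}(k+1)^2\mid\mathcal F_{t_k}]\le Z_{i_k}(k)^2-\gamma\varepsilon Z_{i_k}(k)+2\gamma^2\bar\tau^2 .$$

Summing over $k$ gives

$$\mathbb E\sum_{k<n}Z_{i_k}(k)\le2n\varepsilon,\qquad\mathbb E\sum_{i\in\mathcal M}Z_i(n)^2\le2n\gamma^2\bar\tau^2. \tag{19}$$

*Total overdraft.* Each update raises a credit by at least $\gamma(o_k-\varepsilon)$. After $n$ epochs, $\hat T_i-1\le T_i^\circ-1+Z_i(n)\le4q+Z_i(n)$. By (19) and the Cauchy–Schwarz inequality,

$$\mathbb E\sum_{k<n}o_k\le n\varepsilon+\frac{4q|\mathcal M|}\gamma+\bar\tau\sqrt{2|\mathcal M|n}\le2n\varepsilon+\frac{4q|\mathcal M|}\gamma+\frac{|\mathcal M|\bar\tau^2}{2\varepsilon}.$$

Since $\bar\tau\le4q(\Lambda+2)$, the last two terms total at most $72|\mathcal M|m^2q(\Lambda+2)^2$. Also, $S\le8m^2q$ and $T_k\le T_{i_k}^\circ+Z_{i_k}(k)$. Substituting these bounds and (19) into (6) completes the proof. ∎

**Proof of Corollary 6.** The class of instances does not depend on $\Lambda$, and the set of safe rules grows with $\Lambda$. Hence $\mathsf T$ is nonincreasing in $\Lambda$. By Theorem 4, $\mathsf T>T_*$ for all large $\Lambda$, and therefore for all $\Lambda$.

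For the upper bound, monotonicity lets us take $\Lambda=(1+c)\ln q$. Let $m=\lfloor c\ln q/(2\ln\ln q)\rfloor$. For large $q$ we have $(m+8)^m\le q^{c/2}$ and $64m^3(\Lambda+2)\le q^{c/2}$. Theorem 5 then gives $\mathsf T\le1+q/e+7q/m$. ∎
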